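\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,tikz-cd}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\CRED}{\mathsf{CRED}}
\newcommand{\IHDR}{\mathsf{IHDR}}
\newcommand{\BCP}{\mathsf{BCP}}
\newcommand{\QUANT}{\mathsf{QUANT}}
\newcommand{\UHC}{\mathbf{UHCont}}
\newcommand{\MCP}{\mathscr M_{\mathrm{CP}}}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathscr F}

\title{A Short Proof that the Full Conformal Prediction Diagram Commutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Caprio proved that Full Conformal Prediction is an upper hemicontinuous
correspondence, and that it factors through a credal set in the category of
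such correspondences. We give a short, self-contained proof. Upper
hemicontinuity of the credal set is read off from the quantifiers in its
definition, and that of the prediction region follows as a special case. The
argument covers every significance level. It also shows that the intermediate
space of credal sets may be given the upper Vietoris topology, in place of the
final topology. We then give a short derivation of the companion theorem on
Bayesian scores.
\end{abstract}

\maketitle

\section{Introduction}

Conformal Prediction (CP) turns exchangeable data and a non-conformity measure
into a prediction region with guaranteed coverage \cite{vovk}. It is closely
tied to Imprecise Probability. Cella and Martin \cite{cella} showed that, under
a normalization called consonance, CP determines a credal set, that is, a closed
convex set of probabilities. Caprio, Sale and H\"ullermeier
\cite[Proposition 5]{csh} identified the conformal region with the Imprecise
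Highest Density Region (IHDR) of this set, and Chau et al.\ \cite{chau} did the
same for Split CP.

These identities concern one dataset and one score at a time. The main theorem
of Caprio \cite[Theorem 7]{caprio} lets both vary. It states that the conformal
region and the credal set are upper hemicontinuous in the data and the score,
and that the route
\[
\text{data and score}\to\text{credal set}\to\text{IHDR}
\]
factorizes CP in the category $\UHC$ of upper hemicontinuous correspondences.
The proof in \cite{caprio}, the only one we know of, first establishes
semicontinuity of an upper envelope by extracting convergent subsequences of
maximizers. It then applies the closed graph theorem for correspondences twice,
once to the region and once to the credal set.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item \emph{A simpler proof.} The envelope lemma and both closed graph
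arguments are replaced by one formula, \eqref{eq:key} below. The only imported
result is Tychonoff's theorem.
\item \emph{A stronger conclusion.} The same proof removes the no-tie condition
on the significance level, and gives the factorization for the upper Vietoris
topology on credal sets.
\item \emph{Bayesian scores.} For completeness, we also give a short proof of
the asymptotic extension of the diagram \cite[Theorem 11]{caprio}.
\end{itemize}

Three ideas are borrowed. Proving that a set is closed by inspecting its
quantifiers is a method developed by Escard\'o \cite{escardo}, who traces it to
Nachbin. The two-point probability and the singleton test in Step 2 of our proof
are those of \cite[Proposition 4]{caprio}, and the envelope identity they give
is standard in possibility theory (see \cite[Section 3.1]{chau}). The use of an
order statistic in Section \ref{sec:bayes} follows the sandwiching lemma of Lei,
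Robins and Wasserman \cite[Lemma 3]{lei}.

Section \ref{sec:background} fixes the definitions. Section \ref{sec:main}
proves the main theorem, Section \ref{sec:bayes} treats Bayesian scores, and
Section \ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Throughout, $Y$ is a nonempty topological space with Borel $\sigma$-algebra
$\Sigma_Y$, and $\K$ is the family of its nonempty closed subsets.

\subsection{Full Conformal Prediction}
Fix $n\ge1$ and a family $\F$ of \emph{non-conformity measures}, that is, of
functions $\psi:Y^n\times Y\to\mathbb R$ symmetric in their first $n$ arguments.
Put $X\coloneqq Y^n\times\F$. Given $x=(y^n,\psi)\in X$ and a candidate $y\in Y$,
set $y_{n+1}=y$ and $T_i(x,y)\coloneqq\psi(y^{n+1}_{-i},y_i)$, where
$y^{n+1}_{-i}$ is $(y_1,\dots,y_{n+1})$ without its $i$-th entry. The
\emph{conformal transducer} and the \emph{conformal region} of level
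$\alpha\in[0,1]$ are
\[
\pi(x,y)\coloneqq\frac1{n+1}\sum_{i=1}^{n+1}
\mathbf 1[T_i(x,y)\ge T_{n+1}(x,y)],
\qquad
\kappa_\alpha(x)\coloneqq\{y\in Y:\pi(x,y)>\alpha\}.
\]
As $\pi$ has finitely many values, its supremum over any nonempty set is a
maximum.

\subsection{Category Theory}
A \emph{correspondence} $\Phi:W\rightrightarrows Z$ between topological spaces
assigns a subset $\Phi(w)\subseteq Z$ to each $w\in W$
\cite[Chapter 17]{aliprantis}. It is \emph{upper hemicontinuous} if
$\{w:\Phi(w)\subseteq V\}$ is open for each open $V\subseteq Z$. We use the
complementary form:
\[
\{w\in W:\Phi(w)\cap C\ne\emptyset\}\ \text{ is closed for each nonempty closed }
C\subseteq Z.
\]
This property is preserved by the composition
$(\Psi\circ\Phi)(w)=\bigcup_{z\in\Phi(w)}\Psi(z)$, since this union meets $C$
exactly when $\Phi(w)$ meets $\{z:\Psi(z)\cap C\neq\emptyset\}$. Topological
spaces and upper hemicontinuous correspondences thus form a category, $\UHC$. A
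function, regarded as a singleton-valued correspondence, is a morphism exactly
when it is continuous.

\subsection{Imprecise Probabilities}
Let $\Delta_Y$ be the set of finitely additive probabilities on $\Sigma_Y$. Its
weak$^\star$ topology is the coarsest one making every map $P\mapsto P(A)$,
$A\in\Sigma_Y$, continuous. Normalization and finite additivity define
$\Delta_Y$ as a closed subspace of $[0,1]^{\Sigma_Y}$, so it is compact by
Tychonoff's theorem.

A \emph{credal set} is a nonempty closed convex set $\M\subseteq\Delta_Y$. Its
\emph{lower probability} and its \emph{IHDR} \cite{coolen,csh} are
\[
\underline P_\M(A)\coloneqq\inf_{P\in\M}P(A),
\qquad
\IHDR_\alpha(\M)\coloneqq
\bigcap\{A\in\Sigma_Y:\underline P_\M(A)\ge1-\alpha\}.
\]
To each $x\in X$ we attach the closed convex set
\begin{equation}\label{eq:cred}
\CRED(x)\coloneqq\Bigl\{P\in\Delta_Y:
P(F)\le\max_{y\in F}\pi(x,y)\ \text{ for all }F\in\K\Bigr\}.
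\end{equation}
Domination is required on closed sets only. This is the standing convention of
\cite[Section 2.3]{caprio}, and Example \ref{ex} shows that it is needed.

\section{Conformal Prediction as a Composite Morphism}\label{sec:main}

\subsection{Setup}
We make three assumptions.
\begin{enumerate}
\item[(i)] $Y$ is compact Hausdorff.
\item[(ii)] $\F\subseteq C(Y^n\times Y)$ carries the sup-norm topology, and $X$
the product topology.
\item[(iii)] \emph{Consonance:} $\sup_{y\in Y}\pi(x,y)=1$ for every $x\in X$.
\end{enumerate}
The assignment $x\mapsto\CRED(x)$ can be read as a correspondence
$\Gamma:X\rightrightarrows\Delta_Y$, or as a function $c$ from $X$ onto
$\MCP\coloneqq\{\CRED(x):x\in X\}$. In the \emph{final topology} on $\MCP$, a set
is closed exactly when its preimage under $c$ is closed. Let
$\widehat{\IHDR}_\alpha:\MCP\rightrightarrows Y$ be the restriction of
$\IHDR_\alpha$, and put $\eta_\alpha(x)\coloneqq\IHDR_\alpha(\CRED(x))$.

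\subsection{Main Result}
The following is \cite[Theorem 7]{caprio}, without its hypothesis that
$(n+1)\alpha$ is not an integer.

\begin{theorem}[The Full CP Diagram]\label{thm:main}
Assume \textup{(i)--(iii)}, and let $\alpha\in[0,1]$. Then every $\CRED(x)$ is a
credal set, and the following hold.
\begin{enumerate}
\item[(a)] $\Gamma$ is a morphism of $\UHC$.
\item[(b)] $\eta_\alpha=\kappa_\alpha$, and this correspondence is a morphism of
$\UHC$.
\item[(c)] For the final topology on $\MCP$, both $c$ and
$\widehat{\IHDR}_\alpha$ are morphisms, and the diagram below commutes in $\UHC$.
\end{enumerate}
\[
\begin{tikzcd}
X \ar[r,"c"] \ar[dr,"\kappa_\alpha"'] & \MCP \ar[d,"\widehat{\IHDR}_\alpha"] \\
& Y
\end{tikzcd}
\]
\end{theorem}

Call a condition \emph{closed} if the points satisfying it form a closed set. A
universal quantifier over any index set preserves closed conditions, because it
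is an intersection. An existential quantifier over a compact space does too, by
the following textbook fact.

\begin{lemma}[Closed Projection]\label{lem}
If $Z$ is compact and $E\subseteq W\times Z$ is closed, then
$\{w\in W:\exists z\in Z,\ (w,z)\in E\}$ is closed.
\end{lemma}

\begin{proof}
If $w$ lies outside this set, cover $\{w\}\times Z$ by finitely many open boxes
$U_j\times V_j$ that miss $E$ and have $w\in U_j$. The neighborhood
$\bigcap_jU_j$ of $w$ also lies outside the set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1 (The credal set).} Let $C\subseteq\Delta_Y$ be closed. By
\eqref{eq:cred},
\begin{equation}\label{eq:key}
\Gamma(x)\cap C\ne\emptyset
\quad\Longleftrightarrow\quad
\exists P\in C\ \ \forall F\in\K\ \ \exists y\in F:\quad P(F)\le\pi(x,y).
\end{equation}
Each $T_i$ is continuous on $X\times Y$, because
$|\psi(z)-\psi_0(z_0)|\le\|\psi-\psi_0\|_\infty+|\psi_0(z)-\psi_0(z_0)|$. So
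$\pi$ is an average of indicators of closed sets, and is upper semicontinuous.
Since $P\mapsto P(F)$ is continuous, the inequality in \eqref{eq:key} is, for
fixed $F$, a closed condition on $(x,P,y)$. As $F$ and $C$ are compact, all three
quantifiers preserve closedness. This proves (a).

\smallskip
\emph{Step 2 (The two regions agree).} Fix $x$. By (iii), some $y^\star$ has
$\pi(x,y^\star)=1$. For $y\in Y$, let
\[
P_y\coloneqq\pi(x,y)\,\delta_y+(1-\pi(x,y))\,\delta_{y^\star}.
\]
If $y^\star\in F$, the bound in \eqref{eq:cred} is $1$. If not,
$P_y(F)=\pi(x,y)\mathbf 1[y\in F]$. Hence $P_y\in\CRED(x)$, which is therefore a
credal set. Taking $y$ to maximize $\pi(x,\cdot)$ on $F$ shows that the bound is
attained:
\begin{equation}\label{eq:env}
\max_{P\in\CRED(x)}P(F)=\max_{y\in F}\pi(x,y),\qquad F\in\K.
\end{equation}
A point $y$ lies outside $\eta_\alpha(x)$ exactly when $Y\setminus\{y\}$, the
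largest event omitting it, has lower probability at least $1-\alpha$. By
\eqref{eq:env} with $F=\{y\}$, that lower probability is $1-\pi(x,y)$. Thus
$\eta_\alpha=\kappa_\alpha$.

\smallskip
\emph{Step 3 (The diagram).} Let $\beta$ be the least multiple of $1/(n+1)$ that
exceeds $\alpha$. For $F\in\K$, the set
$C_F\coloneqq\{P\in\Delta_Y:P(F)\ge\beta\}$ is closed, and \eqref{eq:env} gives
\begin{equation}\label{eq:hit}
\kappa_\alpha(x)\cap F\ne\emptyset
\quad\Longleftrightarrow\quad
\max_{y\in F}\pi(x,y)\ge\beta
\quad\Longleftrightarrow\quad
\Gamma(x)\cap C_F\ne\emptyset.
\end{equation}
By Step 1, these $x$ form a closed set, which proves (b). By Step 2, this set is
the preimage under $c$ of
\[
D_F\coloneqq\{\M\in\MCP:\IHDR_\alpha(\M)\cap F\ne\emptyset\}.
\]
So $D_F$ is closed in the final topology, and $\widehat{\IHDR}_\alpha$ is a
morphism. The map $c$ is continuous by the definition of that topology, and
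$\widehat{\IHDR}_\alpha\circ c=\eta_\alpha=\kappa_\alpha$. This proves (c).
\end{proof}

\begin{remark}[Where the saving comes from]
Formula \eqref{eq:key} treats the maximum in \eqref{eq:cred} as a quantifier. The
envelope $x\mapsto\max_{y\in F}\pi(x,y)$, which is the subject of
\cite[Lemma 9]{caprio}, therefore needs no separate study, and no maximum theorem
is quoted in its place. No sequences or nets are used, so non-metrizable spaces
$Y$ need no extra care. By \eqref{eq:hit}, the conformal region needs no
compactness argument of its own. Finally, the choice of $\beta$ works at every
level $\alpha$, as anticipated in \cite[Remark 4]{caprio}.
\end{remark}

\subsection{Implications}
The final topology is defined through $c$, so it does not describe closeness of
credal sets in terms of their elements. The proof above gives the factorization
for a topology that does. The \emph{upper Vietoris topology} is generated by the
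sets $\{\M:\M\subseteq V\}$, with $V\subseteq\Delta_Y$ open. The \emph{Vietoris
topology} is generated by these together with the sets
$\{\M:\M\cap V\neq\emptyset\}$.

\begin{corollary}[An Intrinsic Topology on Credal Sets]\label{cor}
Theorem \ref{thm:main}\textup{(c)} also holds when $\MCP$ carries the upper
Vietoris topology.
\end{corollary}

\begin{proof}
Continuity of $c$ for this topology is statement (a). By \eqref{eq:hit}, the
complement of $D_F$ is $\{\M\in\MCP:\M\subseteq\Delta_Y\setminus C_F\}$, which is
open.
\end{proof}

Caprio \cite[Remark 2]{caprio} cautions that continuity of $c$ for the full
Vietoris topology may need further hypotheses. It does.

\begin{example}[Two Limits of the Theorem]\label{ex}
Take $Y=[0,1]$, $n=1$ and $\F=\{\psi_s:s\in[0,1]\}$, where $\psi_s(y_1,y)=sy$.
For $s=0$, we have $\pi\equiv1$. For $s>0$, the transducer is $1$ when $y\le y_1$
and $1/2$ otherwise. So (i)--(iii) hold.

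The open set $\{P:P(\{1\})>1/2\}$ meets $\CRED(0,\psi_0)=\Delta_Y$, but misses
$\CRED(0,\psi_s)$ for every $s>0$. Hence $c$ is not continuous for the Vietoris
topology.

Now suppose that \eqref{eq:cred} required domination on all Borel sets. The
credal set at $(0,\psi_1)$ would lie in the open set $\{P:P((0,1])<1\}$, while
the one at $(t,\psi_1)$ would contain $\delta_t$ for every $t>0$. Statement (a)
would then fail. \hfill$\diamond$
\end{example}

\section{Conformal Prediction with Bayesian Scores}\label{sec:bayes}

This section derives \cite[Theorem 11]{caprio}, which adds a Bayesian triangle to
the Full CP Diagram. It plays no part in the proof of Theorem \ref{thm:main}.

\subsection{Setup}
Let $Y$ be compact metric with a finite measure $\lambda_Y$, and let
$\alpha\in(0,1)$. Let $\Delta_\Theta^{\mathrm{dens}}$ be the set of priors on a
parameter space $\Theta$ that have a density with respect to a $\sigma$-finite
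measure $\lambda_\Theta$, with the $L^1$ topology. Let $k_n(\theta,y^n)$, $n\ge1$,
be the joint densities, with respect to $\lambda_Y^{\otimes n}$, of an
exchangeable model. For a prior $P$, put
\[
m_n^P(y^n)\coloneqq\int_\Theta k_n(\theta,y^n)\,P(\mathrm d\theta),
\qquad
p_P(y\mid y^n)\coloneqq\frac{m_{n+1}^P(y^n,y)}{m_n^P(y^n)}.
\]
The Bayesian scores $\psi_P(y^n,y)\coloneqq-p_P(y\mid y^n)$ make up our family
$\F$. Suppressing the dependence on $(y^n,P)$, write
\[
r_n\coloneqq p_P(\cdot\mid y^n),
\qquad
G_n(t)\coloneqq\int_{\{r_n\le t\}}r_n\,\mathrm d\lambda_Y,
\qquad
t_n\coloneqq\inf\{t:G_n(t)\ge\alpha\},
\]
and $A_n(\delta)\coloneqq\{y:r_n(y)\ge t_n+\delta\}$ for $\delta\in\mathbb R$.
Define $\BCP(y^n,P)\coloneqq(y^n,\psi_P)$ and
$\QUANT_\alpha(y^n,P)\coloneqq A_n(0)$. The model is subject to one condition.
\begin{enumerate}
\item[(iv)] \emph{Regularity.} Each $k_n$ is measurable in $\theta$. For
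$\lambda_\Theta$-almost all $\theta$, it is continuous in $y^n$ and bounded by a
constant depending only on $n$. Each $m_n^P$ is positive, and $t_n$ is continuous
in $(y^n,P)$.
\end{enumerate}
Now fix a prior $P$, and let the data have law $\mathfrak P$.
\begin{enumerate}
\item[(v)] \emph{Margin.} There are $\delta_0,L>0$ such that, with probability
tending to one, $G_n(t_n+\delta)\ge\alpha+L\delta$ and
$G_n(t_n-\delta)\le\alpha-L\delta$ for all $\delta\in[0,\delta_0]$.
\item[(vi)] \emph{Leave-one-out stability and Glivenko--Cantelli.} With
$\widehat G_n$ the empirical distribution function of $r_n(y_1),\dots,r_n(y_n)$,
both $\|\widehat G_n-G_n\|_\infty$ and
\[
e_n\coloneqq\sup_{y\in Y}\max_{i\le n}
\bigl|p_P(y_i\mid(y^n,y)_{-i})-r_n(y_i)\bigr|
\]
tend to $0$ in probability.\footnote{This is the form in which the proof of
\cite[Theorem 11]{caprio} applies its leave-one-out condition. Uniformity in both
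the candidate and the evaluation point is written out in
\cite[Proposition 14]{caprio}, whose quantity $\mathrm{err}_n$ is at least $e_n$.}
\item[(vii)] \emph{Stable level sets.} Let $d_H$ be the Hausdorff distance, taken
to be infinite if either set is empty, and let
$h_n(\delta)\coloneqq\max_\pm d_H(A_n(\pm\delta),A_n(0))$. For each
$\varepsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}
\mathfrak P(h_n(\delta)>\varepsilon)=0.
\]
\end{enumerate}

\subsection{Main Result}

\begin{theorem}[The Bayesian Triangle Commutes Asymptotically]\label{thm:bayes}
Assume \textup{(iii)--(vii)}. Then $\BCP$ and $\QUANT_\alpha$ are morphisms of
$\UHC$, the equality
$\widehat{\IHDR}_\alpha\circ c\circ\BCP=\kappa_\alpha\circ\BCP$ holds in $\UHC$,
and
\[
d_H\bigl(\kappa_\alpha(\BCP(y^n,P)),\,\QUANT_\alpha(y^n,P)\bigr)
\xrightarrow{\ \mathfrak P\ }0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (The arrows).} By (iv) and dominated convergence, each $m_n^P$ is
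continuous, so it has a positive minimum on $Y^n$. As $k_n$ is bounded,
$P\mapsto m_n^P$ is Lipschitz from $L^1$ to the sup-norm. Hence (ii) holds, and
$P\mapsto\psi_P$ and $\BCP$ are continuous. Next, $\QUANT_\alpha(y^n,P)$ meets
$F\in\K$ exactly when $\exists y\in F:p_P(y\mid y^n)\ge t_n$, which is a closed
condition on $(y^n,P)$ by Lemma \ref{lem}. The equality of composites follows
from Theorem \ref{thm:main}.

\smallskip
\emph{Step 2 (The limit).} Put $R_n\coloneqq\kappa_\alpha(y^n,\psi_P)$ and
$j\coloneqq\lfloor(n+1)\alpha\rfloor$, with $n$ so large that $1\le j\le n$. The
term $i=n+1$ in the sum defining $\pi$ equals $1$, so $y\in R_n$ exactly when at
least $j$ of the other terms do. That is,
\[
R_n=\{y\in Y:r_n(y)\ge q_n(y)\},
\]
where $q_n(y)$ is the $j$-th smallest of the numbers
$p_P(y_i\mid(y^n,y)_{-i})$, $i\le n$.

Fix $\delta\in(0,\delta_0)$. Since $j/n\to\alpha$, conditions (v) and (vi) give,
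with probability tending to one,
\[
\widehat G_n(t_n-\delta/2)<j/n\le\widehat G_n(t_n+\delta/2)
\qquad\text{and}\qquad e_n\le\delta/2.
\]
The first two inequalities place the $j$-th smallest $r_n(y_i)$ within $\delta/2$
of $t_n$. Moving each entry of a list by at most $e_n$ moves its $j$-th smallest
entry by at most $e_n$. Thus $|q_n(y)-t_n|\le\delta$ for all $y$, and
\[
A_n(\delta)\subseteq R_n\subseteq A_n(-\delta).
\]
The left inclusion puts every point of $A_n(0)$ within $h_n(\delta)$ of $R_n$.
The right one puts every point of $R_n$ within $h_n(\delta)$ of $A_n(0)$.
Therefore, for each $\varepsilon>0$,
\[
\limsup_{n\to\infty}\mathfrak P\bigl(d_H(R_n,A_n(0))>\varepsilon\bigr)
\le\limsup_{n\to\infty}\mathfrak P\bigl(h_n(\delta)>\varepsilon\bigr).
\]
Let $\delta\downarrow0$ and apply (vii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Full CP Diagram rests on two equivalences. The first, \eqref{eq:key}, shows
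that the credal set is upper hemicontinuous. The second, \eqref{eq:hit}, passes
this property to the prediction region. Apart from consonance, the proof uses
only that the transducer is jointly upper semicontinuous and takes values in a
finite grid. It therefore applies to any transducer with these properties,
including that of Split CP with a continuous score when consonance holds.

\end{document}
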